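# The Exact Disturbance Threshold of Gradient Bearing-Only Formation Control with Fixed Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how large a disturbance the gradient bearing-only formation control law can tolerate. We consider single-integrator followers, stationary leaders, an undirected graph and a bearing localizable target in any dimension $d\ge2$. Solutions are continued through collisions in the Filippov sense. The worst-case ultimate error under time-varying disturbances of norm at most $\mathcal F$ is finite if and only if $\mathcal F$ is below a geometric constant $\kappa$. Throughout this range, the error is at most twice the worst error caused by a constant disturbance. The constant $\kappa$ is never smaller than the spectral threshold of Bae, Kwon, Lim and Ahn, and on square lattices the ratio exceeds the number of followers. We also give a test for individual disturbance signals, extend the threshold to layered directed networks, and prove that comparing $\kappa$ with a given number is NP-hard.

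**Index Terms**—Formation control, bearing measurements, multi-agent systems, robustness.

## I. Introduction

Bearing-only formation control steers a group of agents to a target configuration using only the directions to their neighbors. Bearing rigidity [2] and localizability [3] describe when these directions determine the target. With fixed leaders, a standard controller lets each follower move along the sum of its bearing errors [4], [5]. Karimian and Tron [6] studied this gradient law as a nonsmooth system without disturbances, including on some directed graphs.

Bae, Kwon, Lim and Ahn [1, Theorem 2 and Corollary 1] analyzed the law under time-varying disturbances of norm at most $\mathcal F$. Assuming that neighbors never collide, they showed that the position error $e$ satisfies

$$
\limsup_{t\to\infty}\|e(t)\|\le\frac{2\|p^*\|\|\bar H\|\mathcal F}{\lambda-2\|\bar H\|\mathcal F}
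\qquad\text{if}\quad \mathcal F<\frac{\lambda}{2\|\bar H\|}. \tag{1}
$$

Here $p^*$ is the bearing localizable target, $\bar H$ is the expanded incidence matrix, and $\lambda$ is the smallest eigenvalue of the follower block of the bearing Laplacian.

Later work has mainly changed the controller. Adaptive laws reject disturbances of unknown size in formations with leaders [7] and without leaders [8], assuming in the bearing-only case that agents stay apart. Other dynamic controllers reject structured disturbances [9], [10] or achieve local practical tracking [11]. These results do not locate the point at which the fixed-gain gradient law fails. To our knowledge, only sufficient conditions such as (1) have been available for that law.

The main contribution of this paper is a necessary and sufficient replacement for (1). It concerns the same controller and the same targets, and Filippov solutions take the place of the no-collision assumption.

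1. The worst-case ultimate error is finite exactly when $\mathcal F<\kappa$, with $\kappa$ defined in (6). On this whole range, constant disturbances determine that error within a factor of two (Theorem 1).
2. A closed-form bound is at most half of (1) wherever (1) applies. The error is also determined exactly to first order in $\mathcal F$ (Corollary 1).
3. For an individual bounded disturbance of any amplitude, one index built from its moving averages decides boundedness, except when the index equals one (Theorem 2).
4. The threshold and the index test extend to directed networks formed by layers of undirected localizable groups (Theorem 3). This settles part of the directed problem raised in [1].
5. The threshold obeys isoperimetric bounds, which are exact when the followers' sums of desired bearings point in one direction (Theorem 4). Computing it is NP-hard, even in the plane (Theorem 5).

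Several of our tools are classical. Well-posedness comes from Brézis [12]. For periodically forced subgradient flows, the condition that the mean force lie in the interior of the range of the subdifferential goes back to Haraux [13], and Theorem 2 follows that idea. The potential serves as a Lyapunov function for perturbed gradient flows in [14], [15]. Theorem 4 adapts the level-set proof of discrete Sobolev inequalities [16].

Section II collects the preliminaries. Section III contains the stability analysis, and Section IV treats the computation of the threshold. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Basic graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $m$ edges and neighbor sets $\mathcal N_i$. Its nodes are divided into leaders $\mathcal V_L$ and $n_f\ge1$ followers $\mathcal V_F$. Agent $i$ has position $p_i\in\mathbb R^d$, where $d\ge2$. Norms are Euclidean for vectors and spectral for matrices.

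Orient the edges arbitrarily. For edge $k=(i,j)$, put $z_k=p_j-p_i$ and $g_k=g_{ij}=-g_{ji}=z_k/\|z_k\|$. Then $z=\bar Hp$, where $\bar H=H\otimes I_d$ and $H$ is the incidence matrix.

Let $\bar H_f$ consist of the follower columns of $\bar H$. For $x\in\mathbb R^{dn_f}$, write $\Delta_kx$ for the $k$th block of $\bar H_fx$. Thus $\Delta_kx=x_j-x_i$, with $x$ set to zero on leaders, and $\|\Delta_kx\|\le\sqrt2\|x\|$.

A star marks a quantity evaluated at the target $p^*$. We write $\ell_k=\|z_k^*\|>0$, $\ell=\max_k\ell_k$ and $\ell_{\min}=\min_k\ell_k$.

### B. Background knowledge

Let $P_k=I_d-g_k^*g_k^{*T}$. The follower block of the bearing Laplacian is $\mathcal B_{ff}=\bar H_f^T\operatorname{diag}(P_k)\bar H_f$. The target is *bearing localizable* if and only if $\lambda:=\lambda_{\min}(\mathcal B_{ff})>0$ [3]. In that case

$$
\mu:=\lambda_{\min}\big(\bar H_f^T\operatorname{diag}(P_k/\ell_k)\bar H_f\big)
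$$

is positive as well.

The subdifferential $\partial\Psi$ of a finite convex function has a closed graph. We also use the following standard result.

**Lemma 1** ([12, Theorem 3.6 and Lemma 3.3]). *Let $\Psi$ be convex and Lipschitz on a Euclidean space, and let $f$ be measurable and bounded. For each initial state, there is a unique locally absolutely continuous $x$ on $[0,\infty)$ such that $\xi:=f-\dot x\in\partial\Psi(x)$ almost everywhere. Moreover, $\frac{d}{dt}\Psi(x)=\xi^T\dot x$ almost everywhere.*

All differential relations below hold almost everywhere in time.

## III. Bearing-only formation control with exogenous disturbances

### A. Problem statement

The agents share a common orientation, and the closed loop is the one studied in [1]:

$$
p_i\equiv p_i^*\quad(i\in\mathcal V_L),\qquad
\dot p_i=\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*)+f_i(t)\quad(i\in\mathcal V_F). \tag{2}
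$$

**Assumption 1.** The target is bearing localizable, and the stacked disturbance $f:[0,\infty)\to\mathbb R^{dn_f}$ is measurable and bounded.

Let $e=p_f-p_f^*$ be the stacked follower error. Define the convex potential

$$
\Phi(x)=\sum_k\phi_k(\Delta_kx),\qquad
\phi_k(\zeta)=\|z_k^*+\zeta\|-g_k^{*T}(z_k^*+\zeta).
$$

Each $\phi_k$ is nonnegative, is 2-Lipschitz, and vanishes at zero. With $z_k=z_k^*+\Delta_ke$,

$$
\partial\Phi(e)=\big\{\bar H_f^T(y-g^*):\ \|y_k\|\le1,\ y_k^Tz_k=\|z_k\|\text{ for all }k\big\}.
$$

The Filippov form of (2) is

$$
\dot e=-\xi+f,\qquad \xi\in\partial\Phi(e). \tag{3}
$$

By Lemma 1, it has a unique global solution from every initial state. It coincides with (2) while no two neighbors are collocated, so every trajectory considered in [1] solves (3). Convexity and $\Phi(0)=0$ give

$$
e^T\xi\ge\Phi(e)\qquad\text{for all }\xi\in\partial\Phi(e). \tag{4}
$$

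**Problem 1.** Let $\Gamma(\mathcal F)$ be the supremum of $\limsup_{t\to\infty}\|e(t)\|$ over all initial states and all disturbances with $\|f(t)\|\le\mathcal F$. Determine when $\Gamma(\mathcal F)$ is finite, and determine its size.

### B. Stability analysis for norm-bounded disturbances

Every subgradient of $\Phi$ lies in the compact convex set

$$
\mathcal K=\{\bar H_f^T(y-g^*):\ \|y_k\|\le1\text{ for all }k\}.
$$

Its support function is

$$
h(v)=\max_{\xi\in\mathcal K}v^T\xi=\sum_k\big(\|\Delta_kv\|-g_k^{*T}\Delta_kv\big). \tag{5}
$$

We define the *disturbance threshold* $\kappa$ and a length $L$ by

$$
\kappa=\min_{\|v\|=1}h(v),\qquad L=\frac{8\sqrt2\,m\ell}{\lambda}. \tag{6}
$$

The threshold depends only on the graph, the choice of leaders and the desired bearings.

**Lemma 2.** *For a bearing localizable target, $\kappa\ge\lambda/(2\sqrt2)$. For every $x$, with $r=\|x\|$,*

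$$
h(x)\ge\Phi(x)\ge\frac{r}{r+L}\,h(x)\ge\frac{\kappa r^2}{r+L}. \tag{7}
$$

*Proof.* Assume $r>0$, and put $z_k=z_k^*+\Delta_kx$. We have

$$
\phi_k(\Delta_kx)\,(\|z_k\|+g_k^{*T}z_k)=\|P_kz_k\|^2=\|P_k\Delta_kx\|^2 .
$$

The second factor on the left is at most $2(\ell+\sqrt2r)$. Summing over the edges, as in [1], [5], gives

$$
\Phi(x)\ge\frac{\lambda r^2}{2(\ell+\sqrt2r)}. \tag{8}
$$

Next, $h(x)-\Phi(x)=\sum_k(\|\Delta_kx\|+\ell_k-\|z_k\|)$. By the triangle inequality, each summand lies between $0$ and $2\min\{\ell,\sqrt2r\}$. Using $\min\{a,b\}\le2ab/(a+b)$ and then (8),

$$
0\le h(x)-\Phi(x)\le\frac{4\sqrt2\,m\ell r}{\ell+\sqrt2r}\le\frac Lr\,\Phi(x).
$$

This proves (7). Finally, for a unit vector $v$ we have $h(v)\ge\Phi(rv)/r$. Applying (8) and letting $r\to\infty$ gives $h(v)\ge\lambda/(2\sqrt2)$. ∎

The equilibria produced by constant disturbances of norm at most $\mathcal F$ form the set

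$$
\mathcal R_{\mathcal F}=\{x:\ \text{some }w\in\partial\Phi(x)\text{ has }\|w\|\le\mathcal F\}.
$$

Let $\Gamma_0(\mathcal F)=\sup\{\|x\|:x\in\mathcal R_{\mathcal F}\}$. The following theorem is the main result.

**Theorem 1.** *Consider (3) under Assumption 1.*

*(a) $\Gamma(\mathcal F)$ is finite if and only if $\mathcal F<\kappa$. If $\mathcal F>\kappa$, there is a constant disturbance of norm $\mathcal F$ under which every solution satisfies $\|e(t)\|\ge(\mathcal F-\kappa)t-\|e(0)\|$.*

*(b) Let $\|f(t)\|\le\mathcal F<\kappa$ and $r_{\mathcal F}=L\mathcal F/(\kappa-\mathcal F)$. Every solution satisfies*

$$
\|e(t)\|\le r_{\mathcal F}+\max\{\|e(0)\|-r_{\mathcal F},0\}\,
\exp\Big(-\frac{(\kappa-\mathcal F)\,t}{L+\|e(0)\|}\Big). \tag{9}
$$

*(c) For every $0\le\mathcal F<\kappa$,*

$$
\Gamma_0(\mathcal F)\le\Gamma(\mathcal F)\le2\,\Gamma_0(\mathcal F). \tag{10}
$$

*Proof.* We begin with (b). Let $r=\|e\|$. Wherever $r>0$, (3), (4) and (7) give

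$$
\dot r\le\mathcal F-\frac{\kappa r}{r+L}=-\frac{(\kappa-\mathcal F)(r-r_{\mathcal F})}{r+L}.
$$

Hence $\max\{r-r_{\mathcal F},0\}$ is nonincreasing, and $r\le r(0)$ whenever this quantity is positive. Replacing the denominator by $r(0)+L$ and integrating yields (9).

(a) Sufficiency follows from (b). Now let $\mathcal F\ge\kappa$. Choose a unit vector $v$ with $h(v)=\kappa$, and take $f=\mathcal Fv$. Since $\xi\in\mathcal K$,

$$
\frac{d}{dt}v^Te=v^Tf-v^T\xi\ge v^Tf-h(v). \tag{11}
$$

The right side equals $\mathcal F-\kappa$, which proves the divergence claim. Starting from $e(0)=sv$ also gives $\|e(t)\|\ge s$ for all $t$. Since $s>0$ is arbitrary, $\Gamma(\mathcal F)=\infty$, including when $\mathcal F=\kappa$.

(c) Each point of $\mathcal R_{\mathcal F}$ is a constant solution for an admissible disturbance. Thus $\Gamma_0\le\Gamma\le r_{\mathcal F}$, which also settles the case $\mathcal F=0$. Let $\mathcal F>0$. We first bound the potential along solutions, and then bound the distance by the potential.

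If $x\in\mathcal R_{\mathcal F}$, then (4) gives $\Phi(x)\le\mathcal F\|x\|\le\mathcal F\Gamma_0$. Fix a solution. By (b), it stays in a closed ball $Z$. For $\varepsilon>0$, the set

$$
\{(x,\xi):\ x\in Z,\ \Phi(x)\ge\mathcal F\Gamma_0+\varepsilon,\ \xi\in\partial\Phi(x)\}
$$

is compact, and none of its points has $x\in\mathcal R_{\mathcal F}$. Hence there is $\delta>0$ such that $\|\xi\|\ge\mathcal F+\delta$ on this set. Whenever $\Phi(e)\ge\mathcal F\Gamma_0+\varepsilon$, Lemma 1 then gives

$$
\frac{d}{dt}\Phi(e)=-\|\xi\|^2+\xi^Tf\le-\|\xi\|(\|\xi\|-\mathcal F)\le-\delta^2 .
$$

As $\varepsilon$ is arbitrary,

$$
\limsup_{t\to\infty}\Phi(e(t))\le\mathcal F\Gamma_0. \tag{12}
$$

Now take any $x\ne0$ and put $w=\mathcal Fx/\|x\|$. By (7) and $\mathcal F<\kappa$, the function $x'\mapsto\Phi(x')-w^Tx'$ tends to infinity with $\|x'\|$. It therefore has a minimizer $x_w$. We have $w\in\partial\Phi(x_w)$, so $x_w\in\mathcal R_{\mathcal F}$ and

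$$
\Phi(x)\ge\Phi(x_w)+w^T(x-x_w)\ge\mathcal F\|x\|-\mathcal F\Gamma_0. \tag{13}
$$

Combining (12) and (13) gives $\limsup\|e(t)\|\le2\Gamma_0$. ∎

The factor two in (10) does not depend on the graph, the dimension, or the distance from $\mathcal F$ to the threshold. For small disturbances, the factor tends to one.

**Corollary 1.** *Under Assumption 1, the following hold.*

*(a) If $\mathcal F<\lambda/(2\sqrt2)$, then*

$$
\Gamma(\mathcal F)\le\frac{\ell\,\mathcal F}{\lambda-2\sqrt2\,\mathcal F}. \tag{14}
$$

*(b) As $\mathcal F\to0$, both $\Gamma(\mathcal F)$ and $\Gamma_0(\mathcal F)$ equal $\mathcal F/\mu+O(\mathcal F^2)$.*

*Proof.* Write $\xi=\bar H_f^T(y-g^*)\in\partial\Phi(e)$. We claim that each edge, with $\zeta=\Delta_ke$, satisfies

$$
(y_k-g_k^*)^T\zeta\ge\frac{\|P_k\zeta\|^2}{\ell_k+2\|\zeta\|}. \tag{15}
$$

If $z_k=0$, the right side is zero and the left side is $\ell_k(1-y_k^Tg_k^*)\ge0$. Otherwise, let $s=\|z_k\|$, and let $\omega$ be the angle between $z_k$ and $z_k^*$. The left side is

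$$
(s+\ell_k)(1-\cos\omega)\ge\frac{s+\ell_k}{2}\sin^2\omega=\frac{s+\ell_k}{2s^2}\|P_k\zeta\|^2 .
$$

The number $2s^2/(s+\ell_k)$ is at most $\ell_k$ if $s\le\ell_k$, and at most $2s-\ell_k$ if $s\ge\ell_k$. Since $|s-\ell_k|\le\|\zeta\|$, the claim follows.

Summing (15), with $r=\|e\|>0$, gives

$$
\dot r\le\mathcal F-\max\Big\{\frac{\lambda r}{\ell+2\sqrt2r},\ \frac{\mu r}{1+2\sqrt2r/\ell_{\min}}\Big\}.
$$

Both fractions increase with $r$. The first yields (14). The second yields $\Gamma\le\mathcal F/(\mu-2\sqrt2\mathcal F/\ell_{\min})$ for small $\mathcal F$.

For the lower bound, $\Phi$ is smooth near zero, with Hessian $\bar H_f^T\operatorname{diag}(P_k/\ell_k)\bar H_f$ at zero. For a unit eigenvector $v$ with eigenvalue $\mu$, we have $\|\nabla\Phi(sv)\|=\mu s+O(s^2)$ as $s\downarrow0$. Hence $\Gamma_0\ge\mathcal F/\mu-O(\mathcal F^2)$. ∎

**Remark 1.** Since $\|\bar H\|\ge\sqrt2$ and $\ell\le\|\bar H\|\|p^*\|$, the bound (14) applies whenever (1) does and is at most half as large. Unlike (1), it does not depend on the choice of origin.

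**Remark 2.** Necessity in Theorem 1 refers to solutions continued through collisions. For classical solutions of (2), it says that when $\mathcal F>\kappa$, one constant disturbance forces every trajectory either to reach a collision or to diverge. Conversely, (9) shows that neighbors never meet if $\mathcal F<\kappa$ and $\max\{\|e(0)\|,r_{\mathcal F}\}<\ell_{\min}/\sqrt2$.

### C. Stability analysis for individual and structured disturbances

A norm bound ignores the direction and the time profile of a disturbance. To account for both, define

$$
\gamma(w)=\max_{\|v\|=1}\frac{v^Tw}{h(v)},\qquad D=\max_{\xi\in\mathcal K}\|\xi\|.
$$

The function $\gamma$ is the gauge of $\mathcal K$. It is sublinear and satisfies $\gamma(w)\le\|w\|/\kappa$. Moreover, $\mathcal K=\{\gamma\le1\}$ and $\operatorname{int}\mathcal K=\{\gamma<1\}$. The potential $\Phi$ is $D$-Lipschitz.

The *load* of a disturbance signal is

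$$
\rho(f)=\inf_{T>0}\ \limsup_{t\to\infty}\gamma(f_T(t)),\qquad
f_T(t)=\frac1T\int_t^{t+T}f(\tau)\,d\tau .
$$

**Lemma 3.** *Let the target be bearing localizable, $0\le\theta<1$ and $c\ge0$. Suppose that a locally absolutely continuous $x$ satisfies*

$$
\dot x=-\xi+w,\qquad\gamma(w)\le\theta,\qquad x^T\xi\ge\Phi(x)-c
$$

*for almost all large $t$. Then*

$$
\limsup_{t\to\infty}\|x(t)\|\le R(\theta,c):=\frac{\theta L+c/\kappa}{1-\theta}+\sqrt{\frac{cL}{\kappa(1-\theta)}}.
$$

*Proof.* Let $r=\|x\|$. For $r\ge\theta L/(1-\theta)$, (7) and $x^Tw\le\theta h(x)$ give

$$
\frac12\frac{d}{dt}r^2\le c-\Big(\frac{r}{r+L}-\theta\Big)h(x)\le c-\kappa r\Big(\frac r{r+L}-\theta\Big).
$$

The last expression decreases with $r$ on this range. It is negative when $(1-\theta)r^2>(\theta L+c/\kappa)r+cL/\kappa$, which holds for every $r>R(\theta,c)$. ∎

**Theorem 2.** *Consider (3) under Assumption 1.*

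*(a) If $\rho(f)<1$, all solutions share a finite ultimate bound. Specifically, if $\limsup_t\gamma(f_T(t))\le\theta<1$ and $Q=\frac T2\sup_t\|f(t)\|$, then*

$$
\limsup_{t\to\infty}\|e(t)\|\le Q+R(\theta,2DQ). \tag{16}
$$

*(b) If $\rho(f)>1$, every solution is unbounded.*

*(c) Let $W$ be nonempty and compact. A finite ultimate bound valid for all initial states and all disturbances with values in $W$ exists if and only if $W\subset\operatorname{int}\mathcal K$.*

*Proof.* (a) Define

$$
q(t)=\int_t^{t+T}\Big(1-\frac{\tau-t}{T}\Big)f(\tau)\,d\tau .
$$

Then $\|q\|\le Q$ and $\dot q=f_T-f$. Thus $x=e+q$ satisfies $\dot x=-\xi+f_T$. By (4) and the Lipschitz property of $\Phi$,

$$
x^T\xi\ge\Phi(e)-DQ\ge\Phi(x)-2DQ .
$$

Apply Lemma 3 with any $\theta'\in(\theta,1)$, and let $\theta'\downarrow\theta$. This gives (16).

(b) Suppose that some solution satisfies $\|e(t)\|\le C$ for all $t$. Integrating (3),

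$$
f_T(t)=\frac1T\int_t^{t+T}\xi\,d\tau+\frac{e(t+T)-e(t)}T .
$$

The first term lies in $\mathcal K$ by convexity. Hence $\gamma(f_T(t))\le1+2C/(\kappa T)$ for every $T$, and $\rho(f)\le1$.

(c) If $\theta=\max_W\gamma<1$, Lemma 3 with $x=e$ and $c=0$ gives the bound $\theta L/(1-\theta)$. Otherwise, some $w\in W$ and some unit vector $v$ satisfy $v^Tw\ge h(v)$. By (11), $v^Te$ is nondecreasing when $f\equiv w$. The initial states $sv$, $s>0$, then rule out a common bound. ∎

**Remark 3.** For a periodic disturbance with mean $\bar f$, we have $\rho(f)=\gamma(\bar f)$. Taking $T$ to be the period gives one inequality, and Jensen's inequality gives the other. Zero-mean periodic disturbances of any amplitude are therefore tolerated. Leaders with a common bounded velocity $v_c(t)$ are also covered, because passing to their frame replaces each $f_i$ by $f_i-v_c$.

### D. Stability analysis for layered directed networks

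In this subsection only, $\mathcal N_i$ is the set of agents observed by $i$, and sensing need not be mutual.

**Assumption 2.** The followers are partitioned into groups $C_1,\dots,C_J$. Sensing within each group is mutual. Any other agent observed by a member of $C_a$ is a leader or belongs to an earlier group. Each group is bearing localizable when these outside agents are regarded as leaders.

This includes every acyclic network in which each follower has two nonparallel desired bearings.

A solution is now a locally absolutely continuous path satisfying (2) with $g_{ij}$ replaced by $y_{ij}$. Here $\|y_{ij}\|\le1$, $y_{ij}^T(p_j-p_i)=\|p_j-p_i\|$, and $y_{ij}=-y_{ji}$ on mutual edges. Global solutions exist because this set-valued feedback is bounded and upper semicontinuous, with nonempty compact convex values [17]. The supremum defining $\Gamma$ is taken over all solutions.

Let $\Phi_a,\mathcal K_a,\gamma_a,\kappa_a,D_a,R_a$ be the objects defined above for group $C_a$.

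**Theorem 3.** *Under Assumption 2, let $f$ be measurable and bounded. Put $\kappa=\min_a\kappa_a$, and define $\rho$ using $\gamma(w)=\max_a\gamma_a(w_a)$.*

*(a) $\Gamma(\mathcal F)$ is finite if and only if $\mathcal F<\kappa$, and $\Gamma(\mathcal F)\to0$ as $\mathcal F\to0$.*

*(b) If $\rho(f)<1$, all solutions share a finite ultimate bound. If $\rho(f)>1$, all solutions are unbounded.*

*Proof.* The error of group $a$ satisfies $\dot e_a=-\xi_a+f_a$ with $\xi_a\in\mathcal K_a$. The proofs of (11) and Theorem 2(b) use only this membership. Apply the first to a group with $\kappa_a=\kappa$, and the second to $\mathcal K=\prod_a\mathcal K_a$. This gives both negative statements.

For the positive statements, the edges used by group $a$ satisfy $z_k=z_k^*+\Delta_ke_a+\eta_k$. Here $\eta_k=0$ on internal edges, and otherwise $\eta_k$ is the error of the observed outside agent. Since $y_k-g_k^*\in\partial\phi_k(\Delta_ke_a+\eta_k)$,

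$$
e_a^T\xi_a\ge\sum_k\big[\phi_k(\Delta_ke_a+\eta_k)-\phi_k(\eta_k)\big]\ge\Phi_a(e_a)-4\sum_k\|\eta_k\|. \tag{17}
$$

Suppose that each earlier group has ultimate bound $B$, with $B=0$ for $a=1$. If $\|f\|\le\mathcal F<\kappa$, then (17), Lemma 3 and the continuity of $R_a$ give

$$
\limsup_{t\to\infty}\|e_a(t)\|\le R_a(\mathcal F/\kappa,\,4mB).
$$

Since $R_a(0,0)=0$, induction on $a$ proves (a).

If $\rho(f)<1$, repeat the proof of Theorem 2(a) with (17) in place of (4). The bound for group $a$ becomes $Q+R_a(\theta,2D_aQ+4mB)$, and induction proves (b). ∎

## IV. Computation of the disturbance threshold

### A. Isoperimetric bounds

We return to undirected graphs. For a follower $i$, let $b_i=\sum_{j\in\mathcal N_i}g_{ij}^*$. For $S\subseteq\mathcal V_F$, let $\partial S$ be the set of edges with exactly one end in $S$.

**Theorem 4.** *With minima taken over nonempty $S\subseteq\mathcal V_F$,*

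$$
\min_S\frac{|\partial S|-\sum_{i\in S}\|b_i\|}{\sqrt{|S|}}\ \le\ \kappa\ \le\ \min_S\frac{|\partial S|-\big\|\sum_{i\in S}b_i\big\|}{\sqrt{|S|}}. \tag{18}
$$

*Both bounds are equalities if all $b_i$ are nonnegative multiples of one vector.*

*Proof.* Collecting the linear terms in (5) gives

$$
h(v)=\sum_k\|\Delta_kv\|+\sum_{i\in\mathcal V_F}b_i^Tv_i .
$$

For the upper bound, choose a unit vector $u$ minimizing $u^T\sum_{i\in S}b_i$. Take $v_i=u$ on $S$ and $v_i=0$ elsewhere.

Let $\underline\kappa$ be the left side of (18). Since $\kappa\ge0$, we may assume $\underline\kappa\ge0$. Put $S_\tau=\{i:\|v_i\|>\tau\}$. Using $\|v_i-v_j\|\ge\big|\|v_i\|-\|v_j\|\big|$,

$$
h(v)\ge\int_0^\infty\Big(|\partial S_\tau|-\sum_{i\in S_\tau}\|b_i\|\Big)d\tau
\ge\underline\kappa\int_0^\infty\sqrt{|S_\tau|}\,d\tau\ge\underline\kappa\|v\|.
$$

The last step is the triangle inequality applied to $(\|v_i\|)_i=\int_0^\infty\mathbf 1_{S_\tau}d\tau$. Under the stated condition on the $b_i$, the two sides of (18) coincide. ∎

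### B. Computational complexity

The threshold in (1) requires only eigenvalue computations. The next theorem shows that no efficiently computable formula gives the exact threshold in general, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.** *Given a bearing localizable target in $\mathbb R^2$ with rational positions and a rational $\mathcal F$, it is NP-hard to decide whether $\kappa\le\mathcal F$, or equivalently whether $\Gamma(\mathcal F)=\infty$.*

*Proof.* We reduce from the NP-complete problem [18] of deciding whether a graph $(U,E_0)$ has a clique of size $s$. Let $\nu=|U|$, assume $2\le s\le\nu$, and put $M=16\nu^3$.

*Construction.* The followers are a root $o$, the vertices in $U$, $M-1$ pendant nodes for each vertex, and one node for each edge in $E_0$. Thus $n_f=1+M\nu+|E_0|$. Draw auxiliary arcs from each vertex to $o$, from each pendant node to its vertex, and from each edge node to its two endpoints. Every arc becomes an undirected edge of $\mathcal G$.

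Place the followers at distinct consecutive integer points of the horizontal axis, so that all arcs point in the direction $u=(1,0)^T$. Put two leaders at integer points of the axis to the left of all followers, and join them to every follower. Give each follower $i$ two further leaders at

$$
p_i^*+(-\cos\omega_i,\ \pm\sin\omega_i)^T,\qquad0<\omega_i<\pi/2 .
$$

Each follower has two nonparallel edges to leaders, so $\mathcal B_{ff}$ is positive definite.

Set $c_o=s$, $c_i=1$ for $i\in U$, and $c_i=0$ for the other followers. Let $\varepsilon=1/(\nu n_f)$ and $\eta=1/(4n_f^2)$. Choose the angles so that

$$
\varepsilon c_i<\alpha_i:=2-2\cos\omega_i\le\varepsilon(c_i+\eta). \tag{19}
$$

With $\tau_i=\tan(\omega_i/2)$, we have $\alpha_i=4\tau_i^2/(1+\tau_i^2)$. This is an increasing Lipschitz function on $[0,1]$, so bisection finds a suitable rational $\tau_i$ in polynomial time. All positions are then rational.

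*The threshold.* At most two arcs leave any follower, and the two leaders on the axis contribute $-2u$ to $b_i$. Hence every $b_i$ is a positive multiple of $-u$, and Theorem 4 is exact. Each edge from $i\in S$ to $j\notin S$ contributes $1+u^Tg_{ij}^*$ to the numerator in (18). Therefore

$$
\kappa=\min_S\frac{\sum_{i\in S}\alpha_i+2\,\#\{\text{arcs leaving }S\}}{\sqrt{|S|}} .
$$

A set with a leaving arc has ratio at least $2/\sqrt{n_f}$, whereas $\{o\}$ has ratio $\alpha_o<2/n_f$. We may thus restrict to nonempty sets with no leaving arc.

Such a set contains $o$. If $A=S\cap U$, then $\sum_{i\in S}c_i=s+|A|$. For a given $A$, the largest such set has $1+M|A|+|E_0(A)|$ elements, where $E_0(A)$ is the set of edges inside $A$. By (19),

$$
0\le\frac\kappa\varepsilon-\frac1{\sqrt Y}\le\delta:=\eta\sqrt{n_f},\qquad
Y=\max_{A\subseteq U}\frac{1+M|A|+|E_0(A)|}{(s+|A|)^2}. \tag{20}
$$

If $t=|A|\ne s$, then

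$$
\frac{Mt}{(s+t)^2}=\frac M{4s}-\frac{M(s-t)^2}{4s(s+t)^2}\le\frac M{4s}-1,
\qquad\frac{1+|E_0(A)|}{(s+t)^2}\le1 .
$$

Every $A$ with $|A|=s$ gives a value above $M/(4s)$, so the maximum in (20) has $|A|=s$. Thus

$$
\frac1{\sqrt Y}=\frac{2s}{\sqrt X},\qquad X=1+Ms+\max_{|A|=s}|E_0(A)| .
$$

*The gap.* Put $X^*=1+Ms+\binom s2$, and note that $X^*\le2n_f$. If an $s$-clique exists, then $X=X^*$. Otherwise $X\le X^*-1$, and

$$
\frac{2s}{\sqrt X}-\frac{2s}{\sqrt{X^*}}\ge\frac{s}{(X^*)^{3/2}}\ge\frac1{\sqrt2\,n_f^{3/2}}>2\delta .
$$

In polynomial time, choose a rational $\mathcal F$ with $\delta\le\mathcal F/\varepsilon-2s/\sqrt{X^*}\le2\delta$. By (20), $\kappa\le\mathcal F$ exactly when an $s$-clique exists. ∎

**Remark 4.** The difficulty lies in finding the worst direction. For a given $w$,

$$
\gamma(w)=\min\{\theta:\ \bar H_f^T(y-\theta g^*)=w,\ \|y_k\|\le\theta\text{ for all }k\}
$$

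is a second-order cone program. Theorem 2 can therefore be checked by convex optimization for a known periodic mean, or for a polytope $W$ given by its vertices. Let $\beta$ be the largest value of $\gamma$ on the $2dn_f$ signed coordinate vectors. Since $1/\kappa=\max_{\|w\|=1}\gamma(w)$, sublinearity gives $1/(\beta\sqrt{dn_f})\le\kappa\le1/\beta$.

## V. Analytical examples

### A. Square lattice

Place $n_f=N^2$ followers at $\{1,\dots,N\}^2$. Add a leader at the next lattice point beyond each end of every row and column, and join each follower to its four lattice neighbors. Then every $b_i$ is zero.

A set $S$ meeting $N_1$ rows and $N_2$ columns satisfies

$$
|\partial S|\ge2(N_1+N_2)\ge4\sqrt{|S|},
$$

with equality for a single follower. Theorem 4 gives $\kappa=4$ for every $N$.

The matrix $\mathcal B_{ff}$ splits into $2N$ Laplacians of paths with fixed ends, so $\lambda=2-2\cos(\pi/(N+1))$. Since $\|\bar H\|\ge2$, the threshold in (1) is at most $\pi^2/(4(N+1)^2)$. The exact threshold is larger by a factor of at least $16(N+1)^2/\pi^2>n_f$. For $N=30$, condition (1) requires $\mathcal F<0.0026$, while the formation tolerates every $\mathcal F<4$.

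Bounds on individual agents can also be treated exactly. Since $|\partial S|\ge4|S|/N$, the level-set argument gives $h(v)\ge\frac4N\sum_i\|v_i\|$, with equality for a common translation. By Theorem 2(c), the disturbances with $\|f_i\|\le\bar v$ for all $i$ admit a common ultimate bound exactly when $\bar v<4/N$.

### B. One follower and two leaders

Put the leaders at $(\pm1,0)$ and the follower's target at $(0,c)$, with $c>0$. Let $\sigma=c/\sqrt{1+c^2}$. Theorem 4 gives $\kappa=2-2\sigma$.

Consider an equilibrium away from the leaders, at which they subtend an angle $\omega$. The two bearings sum to a vector of norm $2\cos(\omega/2)$, which must be at most $2\sigma+\mathcal F$. Hence $\omega\ge\omega_{\mathcal F}$, where $\cos(\omega_{\mathcal F}/2)=\sigma+\mathcal F/2$.

For $\mathcal F$ just below $\kappa$, the inscribed angle theorem places these points within distance $\cot(\omega_{\mathcal F}/2)$ of the origin. The disturbance $f=(0,\mathcal F)^T$ attains this distance. Therefore

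$$
\Gamma_0(\mathcal F)=(\kappa-\mathcal F)^{-1/2}+O(1)\qquad\text{as }\mathcal F\uparrow\kappa .
$$

By (10), $\Gamma(\mathcal F)$ has the same order. In this example the closed-form radius in (9) overestimates the growth near the threshold, and the factor-two estimate recovers the correct rate.

## VI. Conclusion

For the gradient bearing-only law with fixed leaders, an undirected graph and a bearing localizable target, Filippov solutions have a finite worst-case ultimate error exactly when $\mathcal F<\kappa$. Constant disturbances determine this error within a factor of two, and exactly to first order for small $\mathcal F$. Individual signals are classified by their load when $\rho(f)\ne1$. The threshold extends to layered directed networks, and computing it is NP-hard.

We have not determined whether the factor two is optimal. The critical case $\rho(f)=1$ and general directed graphs also remain open.

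## References

[1] Y.-B. Bae, S.-H. Kwon, Y.-H. Lim, and H.-S. Ahn, "Distributed bearing-based formation control and network localization with exogenous disturbances," arXiv:2007.07458, 2020. Journal version: *Int. J. Robust Nonlinear Control*, vol. 32, no. 11, pp. 6556–6573, 2022. Statements and numbering are quoted from the arXiv version.

[2] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, vol. 61, no. 5, pp. 1255–1268, 2016.

[3] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, pp. 334–341, 2016.

[4] R. Tron, J. Thomas, G. Loianno, K. Daniilidis, and V. Kumar, "Bearing-only formation control with auxiliary distance measurements, leaders, and collision avoidance," in *Proc. IEEE Conf. Decision and Control*, 2016.

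[5] S. Zhao, Z. Li, and Z. Ding, "Bearing-only formation tracking control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, no. 11, pp. 4541–4554, 2019.

[6] A. Karimian and R. Tron, "Bearing-only consensus and formation control under directed topologies," arXiv:1910.00183, 2019.

[7] T. T. Nguyen, D. V. Vu, T. V. Pham, and M. H. Trinh, "Bearing-constrained leader-follower formation of single-integrators with disturbance rejection: Adaptive variable-structure approaches," arXiv:2305.19353, 2023.

[8] M. H. Trinh, C. V. Nguyen, Q. V. Tran, and T. V. Pham, "Adaptive stabilization of a leaderless bearing-constrained formation with disturbances," arXiv:2609.06355, 2026.

[9] H. Cheng and J. Huang, "Bearing-based formation with disturbance rejection," arXiv:2308.15260, 2023.

[10] H. L. Cheah and M. Deghat, "FTISS adaptive bearing-only formation tracking control with unknown disturbance rejection," arXiv:2412.15757, 2024.

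[11] Z. Song, L. Liu, and G. Feng, "Bearing-only formation tracking control for Euler-Lagrange multi-agent systems without inter-agent communication," arXiv:2609.29049, 2026.

[12] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[13] A. Haraux, "Équations d'évolution non linéaires : solutions bornées et périodiques," *Ann. Inst. Fourier*, vol. 28, no. 2, pp. 201–220, 1978.

[14] E. D. Sontag, "Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning," arXiv:2108.02632, 2021.

[15] L. Cui, Z.-P. Jiang, and E. D. Sontag, "Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem," arXiv:2310.02930, 2023.

[16] F. R. K. Chung, *Spectral Graph Theory*. American Mathematical Society, 1997.

[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

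[18] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972, pp. 85–103.
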